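# A qx-Asymptotic Characterization of Compact Solution Sets in Quasiconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hadjisavvas, Lara and Martínez-Legaz used the qx-asymptotic function to decide when a lower semicontinuous quasiconvex function on $\mathbb R^n$ has a nonempty and compact set of minimizers. We solve the same problem for several such functions whose domains intersect. The weakly efficient set is nonempty and compact iff, for every nonzero direction, there is a point at which each criterion lies strictly below its qx-asymptotic value in that direction. One compact connected component is already enough, and the set is then contractible in each of its neighborhoods. We prove these results for compact families of criteria on topological vector spaces, under semicontinuity and local compactness assumptions. In $\mathbb R^n$ it suffices to test $n+1$ criteria at a time, or $n$ if they are semistrictly quasiconvex with a common domain. Both numbers are optimal.

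**Keywords** Asymptotic functions · Quasiconvexity · Vector optimization · Weak efficiency · Helly's theorem

**Mathematics Subject Classification** 90C26 · 90C29 · 52A35

## 1 Introduction

Asymptotic cones and functions replace compactness of the feasible set by conditions on directions [1]. For convex minimization in $\mathbb R^n$, they tell exactly when the solution set is nonempty and compact. Quasiconvex minimization requires other asymptotic functions [2–4]. One of them, the qx-asymptotic function $f^{qx}$, was introduced by Hadjisavvas, Lara and Martínez-Legaz. They proved in [3, Theorem 4.1] that, for a proper, lower semicontinuous (lsc) and quasiconvex function $f$ on $\mathbb R^n$,

$$\operatorname{argmin} f\ \text{ is nonempty and compact}\iff f^{qx}(u)>f^{qx}(0)=\inf f,\quad\forall\,u\ne0. \tag{1}$$

Related results for nonconvex functions and for infinite-dimensional spaces appear in [5–7].

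With several criteria, the set of minimizers is replaced by the weakly efficient set $E_w$. For convex criteria, Deng [8] showed that $E_w$ is nonempty and compact iff each criterion has a nonempty and compact set of minimizers. Beyond convexity, Flores-Bazán [9] and Flores-Bazán and Vera [10] obtained sufficient conditions, as well as characterizations on the real line. More recent sufficient conditions are given in [11,12]. We know of no earlier necessary and sufficient asymptotic condition for quasiconvex criteria in arbitrary dimension. One obstacle is that $E_w$ is not convex, so it may be unbounded without containing a half-line. Another is that $E_w$ may be unbounded although every criterion satisfies (1).

We show that, for lsc quasiconvex functions $f_1,\dots,f_m$ on $\mathbb R^n$ whose domains intersect,

$$E_w\ \text{ is nonempty and compact}\iff \forall\,u\neq0\ \ \exists\,x:\ \ f_i(x)<f_i^{qx}(u),\quad i=1,\dots,m. \tag{2}$$

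For $m=1$ this is (1), and for convex criteria it gives Deng's theorem. The main new implication is necessity, which we derive from the existence of just one compact connected component of $E_w$. Neither continuity nor semistrict quasiconvexity is needed. Under assumptions (A1)–(A3) below, the result also covers infinitely many criteria and infinite-dimensional spaces.

Our theorem also bears on the connectedness of $E_w$, which Warburton [13] established for continuous quasiconvex criteria on compact convex sets. On unbounded sets, $E_w$ may be disconnected. Its components are then known to be unbounded in two situations: for continuous semistrictly quasiconvex criteria, if there are finitely many components [14], and for continuous quasiconvex criteria, under assumptions on a scalarized solution map [15]. We remove these additional hypotheses.

Section 2 fixes the notation and the assumptions. Section 3 proves the characterization and discusses its hypotheses. In Section 4 we apply it to the structure of $E_w$, to a sharp Helly-type theorem, and to general ordering cones.

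## 2 Preliminaries and Basic Definitions

Throughout, $X$ is a real Hausdorff topological vector space. For $f:X\to\mathbb R\cup\{+\infty\}$ and $\alpha\in\mathbb R$, we write $\operatorname{dom}f:=\{x:f(x)<+\infty\}$ and $S_\alpha(f):=\{x:f(x)\le\alpha\}$. We call $f$ proper if $\operatorname{dom}f\neq\emptyset$, and quasiconvex if every $S_\alpha(f)$ is convex. A quasiconvex function satisfies

$$w\in[x,y],\quad f(x)<f(w)\quad\Longrightarrow\quad f(w)\le f(y). \tag{3}$$

We call $f$ semistrictly quasiconvex if its domain is convex and $f(w)<f(y)$ whenever $f(x)<f(y)<+\infty$ and $w\in\,]x,y[$.

The asymptotic cone of a nonempty, closed and convex set $C$ is
$$C^\infty:=\{u: x+su\in C,\ \forall\,s\ge0\},$$
which does not depend on the choice of $x\in C$. We put $\emptyset^\infty:=\emptyset$ and $\inf\emptyset:=+\infty$. Following [3], the qx-asymptotic function of a proper, lsc and quasiconvex function $f$ is

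$$f^{qx}(u):=\inf\{\alpha\in\mathbb R:\ u\in(S_\alpha(f))^\infty\}.$$

We need the following pointwise form of [3, Proposition 3.1].

**Proposition 2.1** *Let $f$ be proper, lsc and quasiconvex. For all $x,u\in X$,*

$$\sup_{s\ge0}f(x+su)=\max\{f(x),f^{qx}(u)\}. \tag{4}$$

*In particular,*

$$f(x)<f^{qx}(u)\iff f(x)<f(x+su)\ \text{ for some } s>0. \tag{5}$$

*Proof* If a real number $\alpha$ exceeds the right side of (4), then $x\in S_\alpha(f)$ and $u\in(S_\alpha(f))^\infty$, so the left side is at most $\alpha$. If the left side is at most $\alpha\in\mathbb R$, then $S_\alpha(f)$ contains $x+\mathbb R_+u$, so $f(x)\le\alpha$ and $f^{qx}(u)\le\alpha$. □

Let $T$ be a nonempty compact Hausdorff space and let $f_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T$, be the criteria. We write $x\prec y$ if $f_t(x)<f_t(y)$ for all $t\in T$. The weakly efficient set is

$$E_w:=\{y\in X:\ \text{no } x\in X \text{ satisfies } x\prec y\}.$$

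A point $y$ is efficient if $f_t(x)\le f_t(y)$ for all $t$ implies $f_t(x)=f_t(y)$ for all $t$. A closed and convex constraint set is included by giving every criterion the value $+\infty$ outside it.

Our assumptions are the following.

- **(A1)** Each $f_t$ is quasiconvex, and $(t,x)\mapsto f_t(x)$ is lsc on $T\times X$.
- **(A2)** For each $x$, the function $t\mapsto f_t(x)$ is upper semicontinuous.
- **(A3)** There are $x_0\in\bigcap_t\operatorname{dom}f_t$ and $\eta>0$ such that the set
$$L:=\bigcup_{t\in T}\{y: f_t(y)\le f_t(x_0)+\eta\}$$
is locally compact.

By (A1) and (A2), $t\mapsto f_t(x)$ is continuous. Moreover, $L$ is closed, being the projection of a closed subset of $T\times X$ along the compact space $T$.

**Remark 2.1**

(i) For finite $T$, (A1) and (A2) say only that the criteria are lsc and quasiconvex. For $X=\mathbb R^n$, (A3) says only that their domains have a common point.

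(ii) Let $X$ be a separable reflexive Banach space with its weak topology. Then $L$ is locally compact under the familiar condition that no sequence $(y_k)$ in $L$ satisfies $\|y_k\|\to+\infty$ and $y_k/\|y_k\|\rightharpoonup0$. Indeed, the unit ball is weakly metrizable, so there are $R>0$ and $\xi_1,\dots,\xi_p\in X^*$ such that $\max_j|\xi_j(y)|\ge\|y\|$ for all $y\in L$ with $\|y\|\ge R$. Hence the sets $\{y\in L:\max_j|\xi_j(y)|\le c\}$ are weakly compact.

We use two classical facts.

- An upper semicontinuous set-valued map with nonempty connected values maps connected sets onto connected sets [16].
- (Helly's theorem) A finite family of convex subsets of $\mathbb R^d$ has a common point if every subfamily with at most $d+1$ members has one.

## 3 A Characterization for Several Criteria

In Subsections 3.1 and 3.2, we assume (A1)–(A3).

### 3.1 Scalarization and Stability

We first make the criteria bounded. With $\arctan(+\infty):=\pi/2$, put

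$$g_t(x):=\arctan\big(f_t(x)-f_t(x_0)\big),\qquad \eta_0:=\arctan\eta .$$

The family $(g_t)$ satisfies (A1) and (A2) and defines the same relation $\prec$. By (5),

$$f_t(x)<f_t^{qx}(u)\iff g_t(x)<g_t^{qx}(u). \tag{6}$$

Let $G(x)\in C(T)$ denote the function $t\mapsto g_t(x)$. Inequalities between functions on $T$ are understood pointwise. For $\varepsilon\ge0$, define

$$d(x,y):=\min_{t\in T}\big(g_t(y)-g_t(x)\big),\qquad E_\varepsilon:=\{y:\ d(x,y)\le\varepsilon,\ \forall\,x\in X\}.$$

Then $x\prec y$ iff $d(x,y)>0$, so $E_0=E_w$. Since $T$ is compact, $d(x,\cdot)$ is lsc, and every $E_\varepsilon$ is closed. Also $L=\{y:d(x_0,y)\le\eta_0\}$, so $E_\varepsilon\subseteq L$ for $\varepsilon\le\eta_0$.

Let $\Lambda$ be the convex set of bounded lsc functions $\lambda:T\to\mathbb R$, with the uniform metric. For $\lambda\in\Lambda$, set

$$\varphi_\lambda(x):=\max_{t\in T}\big(g_t(x)-\lambda(t)\big),\qquad v(\lambda):=\inf\varphi_\lambda,\qquad M(\lambda):=\operatorname{argmin}\varphi_\lambda .$$

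The function $\varphi_\lambda$ is bounded, lsc and quasiconvex, so $M(\lambda)$ is closed and convex. Furthermore,

$$|\varphi_\lambda(x)-\varphi_\mu(x)|\le\|\lambda-\mu\|_\infty,\qquad |v(\lambda)-v(\mu)|\le\|\lambda-\mu\|_\infty. \tag{7}$$

Scalarizations by a maximum are standard in quasiconvex vector optimization [13,17]. The point of the present choice is that the criteria are bounded and the parameters may be discontinuous. This will allow us to build a parameter from the asymptotic values themselves.

**Proposition 3.1** *The following assertions hold.*

*(a) If $\varphi_\lambda(y)\le v(\lambda)+\varepsilon$, then $y\in E_\varepsilon$. In particular, $M(\lambda)\subseteq E_w$.*

*(b) If $y\in E_w$, then $y\in M(G(y))$.*

*Proof* (a) For every $x$ we have $G(y)\ge G(x)+d(x,y)$. Hence $d(x,y)\le\varphi_\lambda(y)-\varphi_\lambda(x)\le\varepsilon$.

(b) For every $x$ we have $\varphi_{G(y)}(x)=-d(x,y)\ge0=\varphi_{G(y)}(y)$. □

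The next proposition is a variant of a classical stability result for quasiconvex programs, see [18, Theorem 4.3.3].

**Proposition 3.2** *Let $M(\lambda)$ be nonempty and compact, and let $V$ be an open set containing it. Then $M(\mu)$ is nonempty, compact and contained in $V$ for all $\mu\in\Lambda$ close enough to $\lambda$.*

*Proof* The set $M(\lambda)$ is a compact subset of the closed, locally compact set $L$. Hence there is a set $W$, open in $L$, such that $M(\lambda)\subseteq W$ and $\operatorname{cl}W$ is a compact subset of $V$. The compact set $\operatorname{cl}W\setminus W$ contains no minimizer of $\varphi_\lambda$. Thus, there is $\delta\in\,]0,\eta_0]$ such that $\varphi_\lambda>v(\lambda)+\delta$ on that set.

Let $S:=S_{v(\lambda)+\delta}(\varphi_\lambda)$. By Proposition 3.1(a), $S\subseteq L$. Since $S$ is connected, meets $W$ and misses $\operatorname{cl}W\setminus W$, it is contained in $W$. Being closed, it is compact.

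If $\|\mu-\lambda\|_\infty<\delta/3$, then (7) shows that the nonempty closed set $S_{v(\mu)+\delta/3}(\varphi_\mu)$ is contained in $S$. The lsc function $\varphi_\mu$ therefore attains its infimum, and $M(\mu)$ is a closed subset of $S$. □

### 3.2 The Main Theorem

**Theorem 3.1** *Under (A1)–(A3), the following assertions are equivalent.*

*(a) $E_w$ is nonempty and compact.*

*(b) $E_w$ has a (nonempty) compact connected component.*

*(c) For every $u\ne0$ there is $x\in X$ such that $f_t(x)<f_t^{qx}(u)$ for all $t\in T$.*

*(d) For every $u\neq0$ there are $x\in X$ and $s>0$ such that $x\prec x+su$.*

*(e) There are a finite set $Z$ and a compact set $C$ such that every $y\notin C$ satisfies $z\prec y$ for some $z\in Z$.*

*If they hold, then $E_w$ is connected.*

*Proof* (a) ⇒ (b): The components of a compact set are compact.

(b) ⇒ (c): Let $Q$ be a compact component of $E_w$, and put

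$$\Lambda_0:=\{\lambda\in\Lambda:\ M(\lambda)\cap Q\neq\emptyset\}.$$

By Proposition 3.1(b), $\Lambda_0$ is nonempty. For $\lambda\in\Lambda_0$, the set $M(\lambda)$ is a closed convex subset of $E_w$ that meets $Q$. It is therefore contained in $Q$, and compact.

The set $\Lambda_0$ is closed. Indeed, let $\lambda_k\in\Lambda_0$ converge to $\lambda\in\Lambda$, and pick $y_k\in M(\lambda_k)\cap Q$. By (7),
$$\varphi_\lambda(y_k)\le v(\lambda)+2\|\lambda_k-\lambda\|_\infty .$$
Hence $\inf_Q\varphi_\lambda=v(\lambda)$. This infimum is attained, so $\lambda\in\Lambda_0$.

The set $\Lambda_0$ is also open. Given $\lambda\in\Lambda_0$, Proposition 3.2 provides a ball $B$ of $\Lambda$, centered at $\lambda$, on which $M$ has nonempty compact values. The same proposition, applied at each point of $B$, shows that $M$ is upper semicontinuous on $B$. Since $B$ and the values of $M$ are convex, $M(B)$ is a connected subset of $E_w$. It meets $Q$, so it lies in $Q$, and $B\subseteq\Lambda_0$.

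As $\Lambda$ is connected, $\Lambda_0=\Lambda$. Consequently,

$$M(\lambda)\ \text{ is a nonempty compact subset of } Q,\quad\forall\,\lambda\in\Lambda. \tag{8}$$

By Proposition 3.1(b), it follows that $E_w=Q$. In particular, $E_w$ is connected.

Now fix $u\ne0$, and let $a(t):=g_t^{qx}(u)\in[-\pi/2,\pi/2]$. Let $h\in\Lambda$ be the greatest lsc minorant of $a$. We claim that

$$g_t(x+su)\le\max\{g_t(x),h(t)\},\quad\forall\,x\in X,\ s\ge0,\ t\in T. \tag{9}$$

Suppose that $g_t(x+su)>g_t(x)$. By continuity, the same inequality holds for all indices $t'$ near $t$. For these indices, (4) gives $a(t')\ge g_{t'}(x+su)$. The right side is continuous in $t'$, so $h(t)\ge g_t(x+su)$. This proves (9).

By (8), we can take $x\in M(h)$. From (9),
$$\varphi_h(x+su)\le\max\{v(h),0\},\quad\forall\,s\ge0 .$$
If $v(h)\ge0$, the compact set $M(h)$ contains the half-line $x+\mathbb R_+u$, which is impossible. Hence $\varphi_h(x)=v(h)<0$, and so $g_t(x)<h(t)\le g_t^{qx}(u)$ for all $t$. By (6), assertion (c) holds.

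(c) ⇒ (d): Let $u\neq0$, and take $x$ as in (c). The sets
$$U_s:=\{t\in T: g_t(x)<g_t(x+su)\},\quad s>0,$$
are open. They increase with $s$ by (3), and they cover $T$ by (5). By compactness, $U_s=T$ for some $s$.

(d) ⇒ (e): After a translation, we may assume that $x_0=0$. Then $L$ is star-shaped at $0$, being a union of convex sets containing $0$. Choose an open neighborhood $U$ of $0$ such that $L\cap\operatorname{cl}U$ is compact. The set $\Sigma:=L\cap\operatorname{bd}U$ is compact and does not contain $0$.

For $u\in\Sigma$, choose $x_u\in X$ and positive numbers $s_u,\delta_u$ such that $d(x_u,x_u+s_uu)>\delta_u$. Since $d(x_u,\cdot)$ is lsc, there are an open neighborhood $O_u$ of $u$ and $\theta_u\in\,]0,1/s_u[$ such that
$$d\big(x_u,(1-\theta s_u)x_u+s_uw\big)>\delta_u,\quad\forall\,w\in O_u,\ \ \forall\,\theta\in\,]0,\theta_u].$$
When $w=\theta y$, the second argument of $d$ belongs to $[x_u,y]$. Applying (3) to each $g_t$, we obtain

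$$0<\theta\le\theta_u,\quad \theta y\in O_u\quad\Longrightarrow\quad d(x_u,y)>\delta_u. \tag{10}$$

Choose a finite set $J\subseteq\Sigma$ such that the sets $O_u$, $u\in J$, cover $\Sigma$. Put
$$Z:=\{0\}\cup\{x_u:u\in J\},\quad \delta:=\min\big(\{\eta_0\}\cup\{\delta_u:u\in J\}\big),\quad \bar\theta:=\min\big(\{1\}\cup\{\theta_u:u\in J\}\big),$$
and let $C$ be the compact set $\bar\theta^{-1}(L\cap\operatorname{cl}U)$. We show that

$$d(z,y)\le\delta\ \text{ for all } z\in Z\quad\Longrightarrow\quad y\in C. \tag{11}$$

For such a point $y$, the choice $z=0$ gives $y\in L$, so $[0,y]\subseteq L$. If $\bar\theta y\notin\operatorname{cl}U$, then $\theta y\in\Sigma$ for some $\theta\in\,]0,\bar\theta]$. By (10), $d(x_u,y)>\delta$ for some $u\in J$, a contradiction. Thus $\bar\theta y\in L\cap\operatorname{cl}U$. This proves (11), which implies (e).

(e) ⇒ (a): The closed set $E_w$ is contained in $C$, so it is compact. Let $\bar y$ minimize $\varphi_0$ over the nonempty compact set $C\cup Z$. If $y\notin C$, then $z\prec y$ for some $z\in Z$, so $\varphi_0(\bar y)\le\varphi_0(z)<\varphi_0(y)$. Hence $\bar y\in M(0)\subseteq E_w$. □

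### 3.3 Comparison with Earlier Results

**Remark 3.1**

(i) For one criterion, (c) reads $\inf f<f^{qx}(u)$ for all $u\neq0$, and we recover (1). For finitely many criteria on $\mathbb R^n$, the equivalence of (a) and (c) is (2).

(ii) Conditions of type (d) go back to Flores-Bazán [9], and for finitely many criteria on $\mathbb R^n$ the sufficiency of such a condition should be credited to [9,10]. Our contribution is the converse, in the strong form (b) ⇒ (c), together with the general setting.

(iii) The idea of proving that a set of scalarization parameters is both open and closed is not ours. It is used in [15], and for vector variational inequalities in [19]. Here it needs no hypothesis on the solution map, and (9) converts its conclusion into an asymptotic condition.

The next two examples concern the hypotheses.

**Example 3.1** In (A1), joint lower semicontinuity cannot be replaced by lower semicontinuity of each criterion. Let $X=\mathbb R^2$, $T=\{0\}\cup\{1/k:k\ge1\}$ and $w_k=(k,1)$. Let $f_{1/k}$ vanish on the segment $[0,w_k]$, let $f_0$ vanish at the origin, and let each function equal $1$ elsewhere.

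Each $f_t$ is lsc and quasiconvex. Since the segments meet only at the origin, $t\mapsto f_t(x)$ is continuous for every $x$. Condition (c) holds because $f_t(0)=0<1=f_t^{qx}(u)$ for $u\ne0$. Nevertheless, $E_w$ contains all the points $w_k$.

**Example 3.2** Without local compactness in (A3), neither of (a) and (c) implies the other. Let $X=\ell^2$ with the weak topology. The indicator function of $\{x:|x_k|\le k,\ \forall k\}$ satisfies (c), but its set of minimizers is unbounded.

In the other direction, take
$$f_1(x)=\sum_k \frac{x_k^2}{k},\qquad f_2(x)=\sum_k\frac{x_k}{k}.$$
By convexity, each weakly efficient point minimizes $\theta f_1+(1-\theta)f_2$ for some $\theta\in[0,1]$. It then satisfies $2\theta x_k+1-\theta=0$ for all $k$, which in $\ell^2$ forces $\theta=1$ and $x=0$. Thus $E_w=\{0\}$. However, $f_2^{qx}(u)=-\infty$ whenever $f_2(u)\le0$, so (c) fails.

## 4 Applications in Vector Optimization

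### 4.1 Structure of the Solution Set

In $\mathbb R^n$, a bounded component of the closed set $E_w$ is compact. Theorem 3.1 therefore gives the following improvement of the results on components of $E_w$ in [14,15].

**Corollary 4.1** *Let $X=\mathbb R^n$ and assume (A1)–(A3). If $E_w$ is disconnected or unbounded, then each of its connected components is unbounded.*

When $E_w$ is nonempty and compact, we can prove more than connectedness.

**Theorem 4.1** *Assume (A1)–(A3) and the equivalent conditions of Theorem 3.1.*

*(a) For every $x\in X$ there is an efficient point $y$ such that $f_t(y)\le f_t(x)$ for all $t$.*

*(b) For every open set $V\supseteq E_w$, the inclusion $E_w\to V$ is homotopic to a constant map.*

*Proof* (a) By (8), $M(G(x))$ is nonempty and compact. Each of its points $y$ satisfies $\varphi_{G(x)}(y)\le\varphi_{G(x)}(x)=0$, that is, $G(y)\le G(x)$. For these points, the sets $\{y':G(y')\le G(y)\}$ are nonempty closed subsets of $M(G(x))$. By compactness and Zorn's lemma, one of these sets is minimal for inclusion. The corresponding point $y$ is efficient.

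(b) By (11), $E_\delta$ is compact for some $\delta>0$. The closed sets $E_\varepsilon$ decrease to $E_w$ as $\varepsilon\downarrow0$, so we can fix $\varepsilon>0$ with $E_{2\varepsilon}\subseteq V$.

We first select approximate minimizers continuously, by the partition of unity argument of Browder [20]. By (7), the sets
$$\{\lambda\in C(T):\varphi_\lambda(x)<v(\lambda)+\varepsilon\},\quad x\in X,$$
form an open cover of the metric space $C(T)$. Take a locally finite partition of unity $(\psi_x)$ subordinate to this cover, and put $p(\lambda):=\sum_x\psi_x(\lambda)x$. The map $p$ is continuous, and quasiconvexity gives

$$\varphi_\lambda(p(\lambda))<v(\lambda)+\varepsilon,\quad\forall\,\lambda\in C(T). \tag{12}$$

By Proposition 3.1(a), $p$ takes its values in $E_\varepsilon$.

Since $G$ need not be continuous, we next construct a continuous substitute. For $x\in E_w$, the set $N_x:=\{y:d(x,y)>-\varepsilon\}$ is an open neighborhood of $x$. By compactness, there are $x_1,\dots,x_k\in E_w$ and continuous functions $\rho_j:E_w\to[0,1]$ such that $\rho_j$ vanishes outside $N_{x_j}$ and $\max_j\rho_j\equiv1$. Define a continuous map $\ell:E_w\to C(T)$ by
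$$\ell(y):=\max_{1\le j\le k}\big(G(x_j)-\pi(1-\rho_j(y))\big).$$

Let $y\in E_w$. If $\rho_j(y)>0$, then $G(x_j)\le G(y)+\varepsilon$. If $\rho_j(y)=0$, then the $j$-th term is at most $-\pi/2\le G(y)$. Hence $\ell(y)\le G(y)+\varepsilon$. Moreover, $\ell(y)\ge G(x_j)$ for some $j$, so $v(\ell(y))\le0$. By (12),
$$G(p(\ell(y)))\le\ell(y)+\varepsilon\le G(y)+2\varepsilon .$$
By quasiconvexity, every $w\in[y,p(\ell(y))]$ satisfies $G(w)\le G(y)+2\varepsilon$. Therefore $d(x,w)\le d(x,y)+2\varepsilon\le2\varepsilon$ for all $x$, which means that $w\in E_{2\varepsilon}\subseteq V$.

These segments give a homotopy in $V$ from the inclusion to $p\circ\ell$. Finally, $(y,r)\mapsto p((1-r)\ell(y))$, $r\in[0,1]$, is a homotopy in $V$ from $p\circ\ell$ to the constant $p(0)$. □

The set $E_w$ itself need not be contractible, or even path connected.

**Example 4.1** Let $\Gamma\subseteq\mathbb R^2$ be the closure of $\{(r,\sin(1/r)):0<r\le1\}$. For $r\in[0,1]$, put $A_r:=\operatorname{conv}\{x\in\Gamma:x_1\le r\}$. On $A_1$, define
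$$f_1(x):=\min\{r\in[0,1]:x\in A_r\},\qquad f_2(x):=-x_1,$$
and let both functions equal $+\infty$ elsewhere. The sets $A_r$ are compact and convex, and $\bigcap_{r'>r}A_{r'}=A_r$ for $r<1$. Hence both functions are lsc and quasiconvex.

The vertical sections of $\Gamma$ are convex, so $f_1(x)\ge x_1$ with equality exactly on $\Gamma$. Thus the points of $\Gamma$ minimize $f_1+f_2$ and are weakly efficient. If $x\in A_1\setminus\Gamma$, any $r\in\,]x_1,f_1(x)[$ gives $(r,\sin(1/r))\prec x$. Consequently $E_w=\Gamma$, which is not path connected.

### 4.2 Reduction to Few Criteria

For a nonempty finite set $I\subseteq T$, let $E_w(I)$ be the weakly efficient set of the subfamily $(f_t)_{t\in I}$. Ward [21] and Ehrgott and Nickel [22] used Helly's theorem to test the weak efficiency of a given point on $n+1$ criteria. The next theorem concerns the nonemptiness and compactness of the whole solution set. For this question, the optimal number depends on the class of criteria.

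**Theorem 4.2** *Let $X=\mathbb R^n$ and assume (A1)–(A3). Let*

*(i) $k=n+1$ in general;*

*(ii) $k=n$ if the criteria are semistrictly quasiconvex and have the same domain;*

*(iii) $k=1$ if the criteria are convex.*

*Then $E_w$ is nonempty and compact iff $E_w(I)$ is nonempty and compact for every $I\subseteq T$ with $1\le|I|\le k$.*

*Proof* Condition (c) of Theorem 3.1 passes to subfamilies, which proves necessity.

For sufficiency, fix $u\ne0$ and consider the convex sets
$$D_t:=\{x:f_t(x)<f_t^{qx}(u)\}.$$
By Theorem 3.1, any $k$ of them have a common point. We must find a point common to all of them.

By (5), the set $T_z:=\{t:z\in D_t\}$ equals $\bigcup_{s>0}\{t:g_t(z)<g_t(z+su)\}$, so it is open. The products $(T_z)^k$, $z\in\mathbb R^n$, cover the compact space $T^k$. Let $Z$ be the index set of a finite subcover, and put
$$P_t:=\operatorname{conv}(Z\cap D_t)\subseteq D_t .$$
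There are only finitely many distinct polytopes $P_t$, and any $k$ of them meet.

(i) Helly's theorem gives a point common to all $P_t$.

(ii) Let $K$ be the common domain. If $f_t^{qx}(u)=+\infty$ for all $t$, then $x_0$ belongs to every $D_t$. Otherwise, (4) applied to a criterion with $f_t^{qx}(u)<+\infty$ shows that $K+\mathbb R_+u\subseteq K$. We claim that in this case

$$D_t+\mathbb R_+u\subseteq D_t,\quad\forall\,t\in T. \tag{13}$$

Put $\alpha:=f_t^{qx}(u)$. If $\alpha=+\infty$, then $D_t=K$ and the claim holds. Suppose that $\alpha<+\infty$, and let $x\in D_t$ and $s>0$. By (4), $f_t(x+2su)\le\alpha$. If this inequality is strict, quasiconvexity gives $f_t(x+su)<\alpha$. If it is an equality, semistrict quasiconvexity gives the same conclusion. This proves (13).

Project the polytopes $P_t$ orthogonally onto the $(n-1)$-dimensional space $u^\perp$. Any $n$ of the projections meet, so by Helly's theorem all of them contain some point $y$. Thus the line $y+\mathbb Ru$ meets each of the finitely many polytopes. By (13), $y+su\in\bigcap_tD_t$ for all large $s$.

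(iii) Let $x\in D_t$. By (5) and convexity, $f_t(x+su)\to+\infty$ as $s\to+\infty$. Then (4) gives $f_t^{qx}(u)=+\infty$, so $x_0\in D_t$ for every $t$. □

For finite $T$, case (iii) is Deng's theorem [8]. For $n=1$, case (ii) belongs to the one-dimensional theory of [9,10]. The following examples show that the numbers in (i) and (ii) are optimal, even for real-valued continuous criteria.

**Example 4.2** Let $F_0,\dots,F_n$ be the facets of an $n$-simplex in $\mathbb R^n$. They have no common point, so $\rho:=\min_x\max_i\operatorname{dist}(x,F_i)$ is positive. The continuous quasiconvex functions
$$f_i(x):=\min\{\operatorname{dist}(x,F_i),\rho\}$$
satisfy $f_i^{qx}(u)=\rho$ for all $u\ne0$. Any $n$ of them vanish at a common vertex, so every proper subfamily satisfies Theorem 3.1(c). The whole family does not, since $\max_if_i\equiv\rho$.

**Example 4.3** Let $n\ge2$, let $F_1,\dots,F_n$ be the facets of an $(n-1)$-simplex in $\mathbb R^{n-1}$, and define $\rho$ as before. On $\mathbb R^{n-1}\times\mathbb R$, put
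$$f_i(y,r):=\max\Big\{\operatorname{dist}(y,F_i),\ \frac{\rho|r|}{1+|r|}\Big\}.$$
Both terms are continuous, quasiconvex and semistrictly quasiconvex, and these properties pass to their maximum.

For $u=(w,\sigma)\neq0$, we have $f_i^{qx}(u)=+\infty$ if $w\ne0$, and $f_i^{qx}(u)=\rho$ if $w=0$. Any $n-1$ criteria vanish at a common point, so every proper subfamily satisfies Theorem 3.1(c). Since $\max_if_i\ge\rho$ everywhere, the whole family fails it at $u=(0,1)$. In particular, Deng's criterion is not sufficient for semistrictly quasiconvex functions in any dimension $n\ge2$.

### 4.3 General Ordering Cones

Allowing infinitely many criteria lets us treat nonpolyhedral orders. Let $Y\neq\{0\}$ be a Banach space, $P\subseteq Y$ a pointed, closed and convex cone, and $e\in\operatorname{int}P$. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex.

A map $F:K\to Y$ is $P$-quasiconvex if the sets $\{x\in K:F(x)\in y-P\}$, $y\in Y$, are convex [17]. It is $P$-lsc if, for every $x\in K$ and $\varepsilon>0$, we have $F(x')\in F(x)-\varepsilon e+P$ for all $x'\in K$ near $x$.

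Let $P^*$ be the positive polar cone of $P$. The set $B:=\{\xi\in P^*:\xi(e)=1\}$ is convex and weak* compact. Benoist, Borwein and Popovici [23] proved that, in this setting, $F$ is $P$-quasiconvex iff $\xi\circ F$ is quasiconvex for every extreme point $\xi$ of $B$.

**Corollary 4.2** *Let $F$ be $P$-quasiconvex and $P$-lsc, and let*
$$E_w(F):=\{y\in K:\ F(y)-F(x)\notin\operatorname{int}P,\ \forall\,x\in K\}.$$
*The following assertions are equivalent.*

*(a) $E_w(F)$ is nonempty, compact and connected.*

*(b) $E_w(F)$ has a (nonempty) bounded connected component.*

*(c) For every $u\in K^\infty\setminus\{0\}$ there are $x\in K$ and $s>0$ such that $F(x+su)-F(x)\in\operatorname{int}P$.*

*Proof* Let $T$ be the weak* closure of the set of extreme points of $B$. For $\xi\in T$, put $f_\xi:=\xi\circ F$ on $K$ and $f_\xi:=+\infty$ elsewhere. These functions are quasiconvex by [23], since quasiconvexity is preserved by pointwise limits. Assumptions (A2) and (A3) clearly hold. For $x\in K$, $\varepsilon>0$ and $x'$ near $x$, we have $f_{\xi'}(x')\ge\xi'(F(x))-\varepsilon$ for all $\xi'\in T$. As $K$ is closed, (A1) follows.

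A vector $y\in Y$ belongs to $\operatorname{int}P$ iff $\min_{\xi\in B}\xi(y)>0$, and this minimum is attained at an extreme point of $B$. Hence $E_w(F)=E_w$. If $u\notin K^\infty$, condition (d) of Theorem 3.1 holds at $u$: take $x\in K$ and $s>0$ with $x+su\notin K$. For $u\in K^\infty\setminus\{0\}$, that condition is exactly the one in (c). The result follows from Theorem 3.1. □

## 5 Conclusions

Under (A1)–(A3), the qx-asymptotic function decides whether the weakly efficient set of a quasiconvex problem is nonempty and compact, for any compact family of criteria. The scalar condition must hold for all criteria at one point, which may depend on the direction. In $\mathbb R^n$, the optimal number of criteria that have to be examined together is $1$ for convex functions, $n$ for semistrictly quasiconvex functions with a common domain, and $n+1$ for quasiconvex functions. For the smaller set of efficient points, our condition guarantees nonemptiness and relative compactness, but we do not claim that it is necessary for these properties.
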